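# Optimistic Online Convex Optimization in Nonsmooth Stochastic Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax dynamic regret of the stochastically extended adversarial model for convex losses that are Lipschitz but not smooth. Let $T$ be the horizon, let $P$ bound the path length of the reference sequence, and let $V$ bound the cumulative gradient variance plus the cumulative variation of the mean gradients. Smooth losses admit regret of order $\sqrt{(1+P)V}$. The known nonsmooth bounds use a larger notion of variance, and can be of order $\sqrt T$ when $V$ is constant. We prove that for $1+P\leqslant V\leqslant T$ the dimension-free minimax regret is
$$\Theta\Big(\sqrt{(1+P)V}\,\big(\log_2\log_2(4T/V)\big)^{3/2}\Big).$$
The iterated logarithm disappears when the losses are independent. For identically distributed losses it survives as an additive term: stochastic convex optimization with diameter $\rho$, Lipschitz constant $\varrho$ and gradient variance $\sigma^2$ has sample complexity $\Theta\big(\rho^2\sigma^2/\varepsilon^2+\log\log(4\varrho/\sigma)\big)$.

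## 1 Introduction

The Stochastically Extended Adversarial (SEA) model of Sachs et al. (2022) is the following game. A compact convex set $C\subset\mathbb R^d$ with nonempty interior is given. In round $t$ the player picks $x_t\in C$. The environment picks a distribution, possibly depending on the past, draws a convex loss $\varphi_t$ from it, and reveals the whole function. We rescale so that $C$ has diameter at most $1$ and every loss is $1$-Lipschitz. Performance against $z_1,\dots,z_T\in C$ is measured by
$$\operatorname{regret}(z_1,\dots,z_T)=\sum_{t=1}^T\varphi_t(x_t)-\sum_{t=1}^T\varphi_t(z_t),\qquad P_T=\sum_{t=2}^T\|z_t-z_{t-1}\|.$$

Let $\mathbb E_t$ denote expectation given everything that precedes the draw of $\varphi_t$, and let $F_t=\mathbb E_t\varphi_t$. The difficulty of an environment is described by its noise and its drift,
$$\sigma_t^2=\sup_{x\in C}\mathbb E_t\|\nabla\varphi_t(x)-\nabla F_t(x)\|^2,\qquad \delta_t=\sup_{x\in C}\|\nabla F_t(x)-\nabla F_{t-1}(x)\|.$$
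Their totals are
$$\sigma_{1:T}^2=\mathbb E\sum_{t=1}^T\sigma_t^2,\qquad \Sigma_{1:T}^2=\mathbb E\sum_{t=2}^T\delta_t^2 .$$
The suprema are essential suprema for Lebesgue measure, so no differentiability is assumed. A definition through a selection of subgradients gives values at least as large.

For smooth $F_t$, Sachs et al. (2022) obtain static regret $O(1+\sigma_{1:T}+\Sigma_{1:T})$ and prove it optimal. Chen et al. (2024) extend this to dynamic regret, and Xie et al. (2026) to piecewise guarantees. All these bounds grow with the smoothness constant. For nonsmooth losses, Chen et al. (2024) use implicit updates and obtain bounds in which $\sigma_{1:T}^2$ is replaced by
$$\widetilde\sigma_{1:T}^2=\mathbb E\sum_{t=1}^T\sup_{x\in C}\|\nabla\varphi_t(x)-\nabla F_t(x)\|^2 .$$
Moving the supremum inside the expectation can be very costly. Appendix J gives i.i.d. losses with $\sigma_{1:T}^2\leqslant2$ and $\widetilde\sigma_{1:T}^2\geqslant T/4$. To our knowledge, it has remained open whether the smooth rate holds without smoothness, and even whether small $\sigma_{1:T}$ and $\Sigma_{1:T}$ allow any dimension-free improvement on $\sqrt T$.

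We approach this question with the method of Meng and Liu (2022), who study deterministic losses. They ask for smoothness only of the player's *estimated* loss. They bound the regret of both layers of an ensemble by one observable measure of estimation accuracy, and tune to it by an *adaptive trick*. They also weight the experts so that the ensemble contributes no $\ln\ln T$ factor. This last feature is needed here, because the answer to our question is itself a power of $\ln\ln T$.

Our contributions are the following.

- We give an algorithm that knows none of $\sigma_{1:T}$, $\Sigma_{1:T}$ and $P_T$. With $n=\Theta(\log\log T)$, its expected regret is
$$O\Big(\sqrt{1+P_T}\,\big(\sigma_{1:T}+n^{3/2}\Sigma_{1:T}\big)+n(1+P_T)\Big).$$
- We prove that the factor $n^{3/2}$ is necessary for every algorithm. Thus the smooth rate is unattainable, already for static regret.
- We show that the smooth rate is attainable for independent losses, and we determine the sample complexity of stochastic convex optimization under a variance bound.

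Both sides of the result come from one phenomenon. A strategy computed from a random loss may overfit that loss. A fresh loss corrects the error and introduces a new one, roughly the square of the old. The player therefore needs about $\log\log T$ fresh losses before acting on new information, and the environment can use this time as a feedback delay.

## 2 Optimistic Algorithms

An optimistic algorithm (Chiang et al., 2012; Rakhlin and Sridharan, 2013) keeps a center and moves away from it according to an estimate of the next loss. This section gives two deterministic tools of this kind. All proofs are in the appendices.

### 2.1 Optimistic Proximal Step

Fix a center $c\in C$ and a step size $\gamma>0$. For a convex $1$-Lipschitz function $\phi$ on $C$, put
$$H_\phi(x)=\phi(x)+\frac{\|x-c\|^2}{2\gamma},\qquad \operatorname{prox}_{\gamma\phi}(c)=\arg\min_C H_\phi,\qquad Q_\phi(x)=\frac{H_\phi(x)-\min_C H_\phi}{\gamma}.$$
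A player who knew $\phi$ would take the implicit step $\operatorname{prox}_{\gamma\phi}(c)$ (Kulis and Bartlett, 2010). The number $Q_\phi(x)\geqslant0$ measures how well the actual strategy $x$ anticipated this step. It is observable once $\phi$ is revealed.

**Lemma 1.** *Let $g=(c-\operatorname{prox}_{\gamma\phi}(c))/\gamma$. Then $\|g\|\leqslant1$, and for all $x,z\in C$,*
$$\phi(x)-\phi(z)\leqslant\langle g,c-z\rangle+\gamma\Big(Q_\phi(x)-\tfrac12\|g\|^2\Big).\tag{1}$$
*If $\|x-c\|\leqslant\gamma$, then $Q_\phi(x)\leqslant2$.*

**Remark.** The vector $g$ is the gradient at $c$ of the Moreau envelope of $\phi$, which is $1/\gamma$-smooth for every convex $\phi$. A proximal step on a past loss is therefore a gradient step on an estimated loss that is smooth by construction. This is how we realize the principle of Meng and Liu that smoothness belongs to the estimate.

### 2.2 Proximal Cascade

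Suppose we have convex $1$-Lipschitz estimates $\widehat\varphi_1,\dots,\widehat\varphi_J$ of an unknown convex $1$-Lipschitz function $F$, and numbers $1=a_1\leqslant\dots\leqslant a_J$. The *cascade* starts at $v_0=c$, computes
$$\widetilde v_j=\frac{1}{a_j}c+\Big(1-\frac1{a_j}\Big)v_{j-1},\qquad v_j=\operatorname{prox}_{(\gamma/a_j)\widehat\varphi_j}(\widetilde v_j),\qquad j=1,\dots,J,\tag{2}$$
and outputs $v_J$.

**Lemma 2.** *The output satisfies $\|v_J-c\|\leqslant\gamma$. If $F$ and all $\widehat\varphi_j$ are differentiable, then*
$$Q_F(v_J)\leqslant\sum_{j=1}^{J-1}\frac{a_{j+1}}{2a_j^2}\,\big\|\nabla\widehat\varphi_j(p_j)-\nabla F(p_j)\big\|^2+\frac4{a_J},\qquad\text{where } p_j=\operatorname{prox}_{(\gamma/a_j)F}(\widetilde v_j).$$

**Remark.** The point $p_j$ does not depend on $\widehat\varphi_j$, so each error term is controlled by a pointwise variance. The coefficients $a_{j+1}/a_j^2$ allow $a_j$ to grow doubly exponentially. Differentiability will be removed by approximation.

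**Remark.** Sequences of increasingly regularized problems are used by Foster et al. (2019), Feldman et al. (2020) and Davis et al. (2021). The telescoping inequality in our proof comes from this line of work, where the regularization grows geometrically.

## 3 Dynamic Regret

We first build an ensemble that supplies centers and step sizes, and then feed it with cascades. In each of its steps, the ensemble announces $(c,\gamma)$, some $x\in C$ with $\|x-c\|\leqslant\gamma$ is played, and a loss $\phi$ is revealed. The ensemble then receives the vector $g$ of Lemma 1 and the number $q=Q_\phi(x)\in[0,2]$.

### Step 1: A common characteristic term for both layers

Fix an integer $m\geqslant0$. Let $\theta=2^{-m}$ and $\eta_i=2^{i-m}$ for $i=0,\dots,m$. As in Ader (Zhang et al., 2018), expert $i$ holds a point $y_i\in C$ and a weight $w(i)$. We use the initial weights $w(i)\propto(i+2)^{-2}$ of Meng and Liu. The ensemble announces
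$$c=\sum_i w(i)y_i,\qquad \gamma=3\theta+\sum_i w(i)\eta_i.\tag{3}$$
It then forms $\ell(i)=\langle g,y_i-c\rangle+\eta_i\big(q-\frac12\|g\|^2\big)$ and updates
$$y_i\leftarrow P_C(y_i-\eta_i g),\qquad w(i)\leftarrow\frac{w(i)e^{-\theta\ell(i)}}{\sum_j w(j)e^{-\theta\ell(j)}},\tag{4}$$
where $P_C$ is the projection onto $C$. The second part of $\ell(i)$ is a correction term in the spirit of Zhao et al. (2024).

**Lemma 3.** *For every $j\in\{0,\dots,m\}$ and every reference sequence of path length at most $P$, summing over the steps gives*
$$\sum\big(\phi(x)-\phi(z)\big)\leqslant\frac{2\ln(j+2)}\theta+\frac{1+2P}{2\eta_j}+(\eta_j+5\theta)\sum q .$$

### Step 2: The adaptive trick

Let $M$ be one plus the sum of all values $q$ received so far. Use $m=\lfloor\log_4M\rfloor$, and restart the points and weights whenever $m$ changes.

**Theorem 1.** *With the adaptive trick, the ensemble satisfies*
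$$\sum\big(\phi(x)-\phi(z)\big)\leqslant68\sqrt{(1+P)M}+P$$
*for every reference sequence of path length at most $P$, where $M$ denotes the final value.*

**Remark.** With uniform initial weights, the usual analysis adds a term of order $\sqrt{M\ln\ln M}$. That term would spoil the exponent $3/2$ below.

### Step 3: A supply of fresh losses

Lemma 2 is useful when the estimates are drawn after the center has been fixed. We therefore cut time into blocks $I_1,I_2,\dots$ of length $n=2^{k+1}$, where $k\geqslant0$, and alternate between two copies of the ensemble. This is the usual device for delayed feedback (Weinberger and Ordentlich, 2002).

Each block is split into $J=k+1+n/2$ consecutive batches. For $j\leqslant k$, batch $j$ has $2^{k-j}$ rounds. Each later batch has one round. Set
$$a_j=4^{j-1}\quad(1\leqslant j\leqslant k),\qquad a_{k+1+i}=\frac{n^2}{8}\,2^{2^i}\quad(0\leqslant i\leqslant n/2).\tag{5}$$
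Note that $a_{k+1}=4^k$.

> **Algorithm 1: Proximal cascade with adaptive trick**
>
> 1. Start two copies of the ensemble, one for even blocks and one for odd blocks. Play any point of $C$ during $I_1$.
> 2. For $b=2,3,\dots$:
>    - Read $(c_b,\gamma_b)$ from the copy for the parity of $b$, using (3).
>    - Let $\widehat\varphi_j$ be the average loss on batch $j$ of $I_{b-1}$. Run (2) from $(c_b,\gamma_b)$ with parameters (5), and call the output $x^{(b)}$.
>    - Play $x^{(b)}$ throughout $I_b$. Let $\phi_b$ be the average loss on $I_b$.
>    - Compute $g_b$ and $q_b=Q_{\phi_b}(x^{(b)})$. Update the same copy by (4) and the adaptive trick.

**Lemma 4.** *In every environment, summing over the complete blocks with $b\geqslant2$,*
$$n^2\,\mathbb E\sum_b q_b\leqslant129\Big(\sigma_{1:T}^2+n^3\Sigma_{1:T}^2+T\,2^{-2^{n/2}}\Big).$$

**Theorem 2.** *For every $P\geqslant0$, Algorithm 1 satisfies*
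$$\mathbb E\sup_{z:\,P_T\leqslant P}\operatorname{regret}(z_1,\dots,z_T)\leqslant O\bigg(\sqrt{(1+P)\Big(\sigma_{1:T}^2+n^3\Sigma_{1:T}^2+T\,2^{-2^{n/2}}\Big)}+n(1+P)\bigg),$$
*with an absolute implied constant.*

Taking $n$ to be the least power of two with $n\geqslant2\log_2\log_2(4T)$ gives the bound stated in the introduction.

## 4 Minimax Dynamic Regret

The lower bound rests on environments that reward a direction which the player cannot exploit for $K$ rounds. We group the rounds into *episodes* of length $K$, so that round $t$ lies in episode $\lceil t/K\rceil$.

**Lemma 5.** *Let $K\geqslant2$, $0<\nu\leqslant2^{-4^K}$, $\alpha_1,\dots,\alpha_T\in[0,K\nu]$ and $\varepsilon>0$. There are $d\geqslant T$ and a family of environments on the centered ball of radius $1/2$ in $\mathbb R^d$, indexed by orthogonal matrices $U$, with the following properties. Here $u_1,\dots,u_T$ are the first columns of $U$.*

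*(a) For every $U$ we have $\sigma_t\leqslant3\nu$. If rounds $t-1$ and $t$ share an episode, or if $\alpha_{t-1}=\alpha_t=0$, then $\delta_t^2\leqslant2(\alpha_t-\alpha_{t-1})^2$. If $T=K$ and $\alpha_t$ is constant, the losses are i.i.d.*

*(b) For every $z\in C\cap\operatorname{span}(u_1,\dots,u_T)$ we have $\varphi_t(z)=-\alpha_t\langle u_{\lceil t/K\rceil},z\rangle$.*

*(c) If $U$ is Haar distributed, every player satisfies $\mathbb E\varphi_t(x_t)\geqslant-\varepsilon$ for all $t$.*

**Remark.** Each loss shows the rewarded direction together with a small noise vector. The mean loss has a wall along that noise vector, but this particular loss omits the wall. A second loss shows the wall, again with noise, and omits a steeper wall along the new noise. The slope is roughly squared at each level, so about $\log\log(1/\nu)$ levels fit under the Lipschitz bound.

For a given $C$, take the infimum over randomized players of the largest expected regret, over environments with $\sigma_{1:T}^2+\Sigma_{1:T}^2\leqslant V$ and deterministic reference sequences with $P_T\leqslant P$. Let $\mathcal R(T,V,P)$ be the supremum of this value over $d$ and $C$.

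**Theorem 3.** *Let $1+P\leqslant V\leqslant T$ and $\kappa=\log_2\log_2(4T/V)$. Then, with absolute constants,*
$$\mathcal R(T,V,P)=\Theta\Big(\kappa^{3/2}\sqrt{(1+P)V}\Big).$$

**Remark.** The lower bound allows the player unlimited computation and knowledge of $T$, $V$ and $P$. The hard environment looks at its own past draws, but never at the player's strategies. If $1+P\leqslant V\leqslant T^{0.99}$, then $\kappa=\Theta(\log\log(4T))$, so the choice of $n$ that depends only on $T$ is already optimal.

## 5 Dynamic Regret with Independent Losses

Suppose now that the distributions are fixed in advance and the losses are independent. An old loss is then fresh for any center that was computed without it, so the cascade can run backwards in time.

Fix $\gamma>0$ and points $x_1,c_2,c_3\in C$. In round $t\geqslant2$, play the output of (2) from $(c_t,\gamma)$ with
$$J=\lfloor t/2\rfloor,\qquad \widehat\varphi_j=\varphi_{t-2j+1},\qquad a_j=2^{j-1}.$$
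Then set $c_{t+2}=\operatorname{prox}_{\gamma\varphi_t}(c_t)$.

**Theorem 4.** *For independent losses and every deterministic reference sequence, this algorithm satisfies*
$$\mathbb E\operatorname{regret}(z_1,\dots,z_T)\leqslant1+\frac{1+2P_T}\gamma+34\gamma\big(1+\sigma_{1:T}^2+\Sigma_{1:T}^2\big).$$
*For $1+P\leqslant V\leqslant T$, the minimax regret over independent losses is $\Theta\big(\sqrt{(1+P)V}\big)$.*

The i.i.d. case also has a statistical version. A learner receives $n$ i.i.d. convex losses with mean $F$, as whole functions, and must output $x$ with $\mathbb EF(x)-\min_CF\leqslant\varepsilon$. We state this result without rescaling.

**Theorem 5.** *Suppose that the diameter is at most $\rho$, the losses are $\varrho$-Lipschitz, and the gradient variance is at most $\sigma^2$, where $0<\sigma\leqslant\varrho$. There is an absolute constant $c_0>0$ such that, for $\varepsilon\leqslant c_0\rho\sigma$, the dimension-free sample complexity is*
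$$\Theta\Big(\frac{\rho^2\sigma^2}{\varepsilon^2}+\log_2\log_2\frac{4\varrho}\sigma\Big).$$

In particular, bounds on the variance and the diameter alone give no dimension-free sample bound.

## 6 Comparisons

The table lists static regret bounds, omitting additive constants. The symbol $L$ denotes a smoothness constant, and $n=\Theta(\log\log T)$.

| Losses | Regret bound | Source |
|---|---|---|
| smooth | $\sigma_{1:T}+\Sigma_{1:T}+L$ | Sachs et al. (2022) |
| nonsmooth | $\widetilde\sigma_{1:T}+\Sigma_{1:T}$ | Chen et al. (2024) |
| nonsmooth | $\sigma_{1:T}+n^{3/2}\Sigma_{1:T}+n$ | Theorem 2 |
| nonsmooth, independent | $\sigma_{1:T}+\Sigma_{1:T}$ | Theorem 4, with tuned $\gamma$ |

On the example of Appendix J, the first row does not apply and the second is of order $\sqrt T$. The third is $O(\log\log T)$ and the fourth is $O(1)$. When $\widetilde\sigma_{1:T}$ is comparable to $\sigma_{1:T}$, the second row can be smaller than the third by a factor $n^{3/2}$. Theorem 3 shows that no bound in terms of $\sigma_{1:T}^2+\Sigma_{1:T}^2$ can avoid this factor.

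The subgradient variation term of Meng and Liu takes the supremum over $C$ of the realized estimation error. With the previous loss as the estimate, it is controlled by $\widetilde\sigma_{1:T}$ and $\Sigma_{1:T}$. Lemma 2 is what allows us to replace that supremum by errors at single points.

In the statistical problem, stochastic subgradient descent uses $O(\rho^2\varrho^2/\varepsilon^2)$ samples. Accelerated methods use $O(\rho^2\sigma^2/\varepsilon^2+\sqrt{L\rho^2/\varepsilon})$ samples on smooth losses (Lan, 2012). The closest result we know is that of Foster et al. (2019). With access to whole losses, they find a point of small gradient, paying a multiplicative factor polylogarithmic in the smoothness. Theorem 5 shows that for excess risk the cost of poor regularity is additive and doubly logarithmic, and that it cannot be removed.

## 7 Conclusions and Future Work

Dropping smoothness from the SEA model multiplies the minimax regret by $\Theta\big((\log_2\log_2(4T/V))^{3/2}\big)$. The factor is caused by the environment's ability to react to past draws.

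Three questions remain. Our hard instances have very large dimension, and we do not know the rate for fixed $d$. The algorithm of Section 5 uses a step size tuned to $V$ and $P$. We have also not determined the rate in the range $V<1+P$.

## A Proof of Lemma 1

Let $p=\operatorname{prox}_{\gamma\phi}(c)=c-\gamma g$. Optimality of $p$ gives $\phi(p)-\phi(z)\leqslant\langle g,p-z\rangle$ for all $z\in C$. Taking $z=c$ yields $\gamma\|g\|^2\leqslant\phi(c)-\phi(p)\leqslant\gamma\|g\|$, so $\|g\|\leqslant1$. Next,
$$\phi(x)\leqslant H_\phi(x)=\gamma Q_\phi(x)+\phi(p)+\tfrac\gamma2\|g\|^2\leqslant\gamma Q_\phi(x)+\phi(z)+\langle g,c-z\rangle-\tfrac\gamma2\|g\|^2,$$
which is (1).

If $\|x-c\|\leqslant\gamma$, the Lipschitz bound gives $H_\phi(x)\leqslant\phi(c)+3\gamma/2$ and $\min H_\phi\geqslant\phi(c)-\gamma/2$. Hence $Q_\phi(x)\leqslant2$. ∎

## B Proof of Lemma 2

We use a standard stability estimate.

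**Lemma 6.** *Let $\phi$ and $F$ be convex and differentiable. Put $p=\operatorname{prox}_{\gamma F}(c)$, $\widehat p=\operatorname{prox}_{\gamma\phi}(c)$ and $r=\nabla\phi(p)-\nabla F(p)$. Then $\|\widehat p-p\|\leqslant\gamma\|r\|$ and $Q_\phi(p)\leqslant\|r\|^2/2$.*

*Proof.* Let $D=\|\widehat p-p\|$. Since $p$ minimizes $H_F$ on $C$, we have $\langle\nabla H_\phi(p),\widehat p-p\rangle\geqslant\langle r,\widehat p-p\rangle$. Strong convexity of $H_\phi$, used at $\widehat p$ and at $p$, gives
$$\frac{D^2}{2\gamma}\leqslant H_\phi(p)-H_\phi(\widehat p)\leqslant\|r\|D-\frac{D^2}{2\gamma}\leqslant\frac\gamma2\|r\|^2 .$$
Both claims follow. ∎

We turn to Lemma 2. By Lemma 1, $\|v_j-\widetilde v_j\|\leqslant\gamma/a_j$. Hence $\|v_j-c\|\leqslant\gamma/a_j+(1-1/a_j)\|v_{j-1}-c\|$, and induction gives $\|v_j-c\|\leqslant\gamma$.

Put $r_j=\nabla\widehat\varphi_j(p_j)-\nabla F(p_j)$. Lemma 6, with center $\widetilde v_j$ and step size $\gamma/a_j$, gives $\|v_j-p_j\|\leqslant\gamma\|r_j\|/a_j$. Completing the square shows that $p_j$ minimizes
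$$H_F(x)+\frac{a_j-1}{2\gamma}\|x-v_{j-1}\|^2$$
over $C$. In particular, $p_1$ minimizes $H_F$. Comparing $p_{j+1}$ with $p_j$ in the objective of index $j+1$ gives
$$H_F(p_{j+1})\leqslant H_F(p_j)+\frac{a_{j+1}}{2\gamma}\|p_j-v_j\|^2\leqslant H_F(p_j)+\gamma\,\frac{a_{j+1}}{2a_j^2}\|r_j\|^2 .$$

Finally, $\|\nabla H_F(v_J)\|\leqslant2$ and $\|r_J\|\leqslant2$. By convexity, $H_F(v_J)-H_F(p_J)\leqslant4\gamma/a_J$. Add these inequalities and divide by $\gamma$. ∎

## C Proofs of Lemma 3 and Theorem 1

We use the standard bounds for projected gradient descent and exponential weights, in the form given in Section 2 of Meng and Liu (2022):
$$\sum\langle g,y_j-z\rangle\leqslant\frac{1+2P}{2\eta_j}+\frac{\eta_j}2\sum\|g\|^2,$$
$$\sum\big(\langle w,\ell\rangle-\ell(j)\big)\leqslant\frac{-\ln w_{\rm init}(j)}\theta+\frac\theta2\sum\|\ell\|_\infty^2 .$$
Since $\sum_{i\geqslant0}(i+2)^{-2}<1$, we have $w_{\rm init}(j)\geqslant(j+2)^{-2}$.

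**Proof of Lemma 3.** Write $\beta=q-\frac12\|g\|^2$. By (3), $\langle w,\ell\rangle=(\gamma-3\theta)\beta$. Thus (1) can be written as
$$\phi(x)-\phi(z)\leqslant\big(\langle w,\ell\rangle-\ell(j)\big)+\langle g,y_j-z\rangle+(\eta_j+3\theta)\beta .$$
From $0\leqslant q\leqslant2$ and $\|g\|\leqslant1$ we get $\beta^2\leqslant2q+\|g\|^2/4$. Since $\eta_i\leqslant1$,
$$\|\ell\|_\infty^2\leqslant2\|g\|^2+2\beta^2\leqslant3\|g\|^2+4q .$$
Therefore $\frac\theta2\|\ell\|_\infty^2+3\theta\beta\leqslant5\theta q$. Also $\frac{\eta_j}2\|g\|^2+\eta_j\beta=\eta_jq$. Summing over the steps and applying the two standard bounds proves the lemma. ∎

**Proof of Theorem 1.** Consider the stage with index $m$, and let $P'$ be the path length within it. The values $q$ in this stage sum to at most $3\cdot4^m+2\leqslant5\cdot4^m$. By Lemma 3, its regret is at most
$$2^m\big(2\ln(j+2)+5\cdot2^j+25\big)+(1+P')2^{m-j}.$$

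Choose the largest $j\leqslant m$ with $2^j\leqslant\sqrt{1+P'}$. Since $\ln(j+2)\leqslant2^j$, the first term is at most $32\cdot2^m\sqrt{1+P'}$. The second term is at most $2\cdot2^m\sqrt{1+P'}$ if $j<m$, and equals $1+P'$ if $j=m$. So the stage costs at most $34\cdot2^m\sqrt{1+P}+P'$.

Over all stages, the values $2^m$ sum to at most $2\sqrt M$ and the values $P'$ sum to at most $P$. ∎

## D Proof of Lemma 4

Fix a complete block $b\geqslant2$, and let $s$ be the first round of $I_{b-1}$. The pair $(c,\gamma)=(c_b,\gamma_b)$ is determined before round $s$. Write
$$x=x^{(b)},\qquad F=F_s,\qquad S_b=\mathbb E\sum_{t\in I_b}\sigma_t^2,\qquad\Delta_b=\sum_{t=s+1}^{s+2n-1}\delta_t,\qquad\zeta=2^{-2^{n/2}}.$$
We will show that
$$\mathbb Eq_b\leqslant\frac{128S_{b-1}+S_b+64\zeta}{n^2}+\frac{35}2\,\mathbb E\Delta_b^2.\tag{6}$$
The lemma then follows by summation, because Cauchy–Schwarz gives $\sum_b\mathbb E\Delta_b^2\leqslant4n\Sigma_{1:T}^2$.

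**Reduction to differentiable losses.** For $\epsilon\in(0,1)$, let $\varphi_t^\epsilon(y)$ be the average of $\varphi_t((1-\epsilon)y+\epsilon Y)$ over $Y$ uniform in $C$. This function is convex, $1$-Lipschitz, continuously differentiable, and uniformly within $\epsilon$ of $\varphi_t$. By Jensen's inequality, the new losses obey the bounds $\sigma_t$ and $\delta_t$ at every point of $C$.

Keep $(c,\gamma)$ fixed, and recompute $x$ and $q_b$ from the new losses. By strong convexity, proximal points depend continuously on the center and on the function in the uniform norm. So the recomputed $q_b\in[0,2]$ converges to the original one as $\epsilon\to0$. By bounded convergence, it suffices to prove (6) for differentiable losses that obey the bounds everywhere.

**Errors at predictable points.** Let $I\subset I_{b-1}\cup I_b$ be an interval, and let $p$ be determined before the first draw in $I$. The vectors $\nabla\varphi_t(p)-\nabla F_t(p)$ for $t\in I$ are martingale differences, and $\|\nabla F_t(p)-\nabla F(p)\|\leqslant\Delta_b$. Hence
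$$\mathbb E\Big\|\frac1{|I|}\sum_{t\in I}\nabla\varphi_t(p)-\nabla F(p)\Big\|^2\leqslant\frac2{|I|^2}\,\mathbb E\sum_{t\in I}\sigma_t^2+2\,\mathbb E\Delta_b^2.\tag{7}$$

**The cascade.** The point $p_j$ of Lemma 2 is determined before the first draw of batch $j$, so (7) applies to it. Let $\omega_j=a_{j+1}/(2a_j^2)$, and let $n_j$ be the size of batch $j$. By (5),
$$\omega_j=8\cdot4^{-j}\quad(j\leqslant k),\qquad \omega_j=4/n^2\quad(k<j<J).$$
Thus $\omega_j/n_j^2\leqslant32/n^2$ for all $j<J$, and $\sum_{j<J}\omega_j\leqslant4$. Since $4/a_J=32\zeta/n^2$, Lemma 2 gives
$$\mathbb EQ_F(x)\leqslant\frac{64S_{b-1}+32\zeta}{n^2}+8\,\mathbb E\Delta_b^2.\tag{8}$$

**Passing to the realized loss.** Since $p_1$ minimizes $H_F$,
$$q_b=Q_F(x)+\frac{(\phi_b-F)(x)-(\phi_b-F)(p_1)}\gamma+Q_{\phi_b}(p_1).$$
The quantities $x$, $p_1$ and $\gamma$ are determined before block $b$. In the expectation of the middle term we may therefore replace each $\varphi_t$ by $F_t$. Each $F_t-F$ is $\Delta_b$-Lipschitz, and strong convexity gives $\|x-p_1\|^2\leqslant2\gamma^2Q_F(x)$. So this expectation is at most
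$$\mathbb E\Big[\Delta_b\sqrt{2Q_F(x)}\Big]\leqslant\tfrac12\mathbb E\Delta_b^2+\mathbb EQ_F(x).$$

By Lemma 6 and (7) with $I=I_b$, the last term has expectation at most $S_b/n^2+\mathbb E\Delta_b^2$. Combining these bounds with (8) gives (6). ∎

## E Proof of Theorem 2

The first block and a possible incomplete last block cost at most $2n$ together. On every other block, replace $z_t$ by its value at the first round of the block. This changes the regret by at most $nP$ in total.

Each copy of the ensemble now faces a reference sequence of path length at most $P$. Apply Theorem 1 to both copies and use Cauchy–Schwarz. On every sample path, and for all reference sequences with $P_T\leqslant P$,
$$\operatorname{regret}(z_1,\dots,z_T)\leqslant2n+3nP+97n\sqrt{(1+P)\Big(2+\sum_bq_b\Big)} .$$
Take expectations, and apply Jensen's inequality and Lemma 4. ∎

## F Proof of Lemma 5

Losses that omit a random part of the mean loss appear in Shalev-Shwartz et al. (2009) and Feldman (2016). We arrange such omissions in a tree.

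**Construction.** Let $N$ be a large integer, and consider words over the alphabet $\{1,\dots,N\}$. Name the columns of $U$ as $u_1,\dots,u_T$ and $e_w$, with one $e_w$ for each nonempty word $w$ of length at most $T+1$. This determines $d$.

Let $\mathcal W$ be the set of words whose length is at most $T$ and is not divisible by $K$. Define the slopes
$$\mu_j=\frac{\nu\,(2K^2)^{2^j}}{2K}\quad(1\leqslant j\leqslant K-1),\qquad\mu_w=\mu_{|w|\bmod K}\quad(w\in\mathcal W).$$
Since $2K^2\leqslant2^{2^K}$ and $\nu\leqslant2^{-4^K}$, all slopes are at most $1/4$.

For a letter $\xi$, define linear maps $B,B_\xi:\mathbb R^d\to\mathbb R^{\mathcal W}$ by
$$(Bx)_w=\mu_w\langle e_w,x\rangle,\qquad(B_\xi x)_w=\begin{cases}\langle\mu_we_w-\nu e_{w\xi},\,x\rangle&\text{if }\xi\text{ does not occur in }w,\\0&\text{otherwise.}\end{cases}$$

Let $\tau=\varepsilon/2$ and $\Psi(y)=\sqrt{\tau^2+\|y_+\|^2}-\tau$, where $y_+$ is the coordinatewise positive part. The function $\Psi$ is convex, with $\Psi(0)=0$ and $\Psi(y)\geqslant\|y_+\|-\tau$. Its gradient $y_+/\sqrt{\tau^2+\|y_+\|^2}$ has norm at most $1$ and is $1/\tau$-Lipschitz.

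The environment draws independent uniform letters $\xi_1,\dots,\xi_T$. For a round $t$ in episode $i$, let $R=\xi_1\cdots\xi_{(i-1)K}$ be the word formed by all letters of earlier episodes. The loss is
$$\varphi_t(x)=\Psi(B_{\xi_t}x)-\alpha_t\big\langle u_i+K^{-1}e_{R\xi_t},\,x\big\rangle.\tag{9}$$
It is convex, with Lipschitz constant at most $1/4+\nu+(K+1)\nu\leqslant1$. Property (b) is immediate.

**Proof of (a).** A uniform letter occurs in a given $w\in\mathcal W$ with probability at most $T/N$. Each word $w\xi$ determines the pair $(w,\xi)$. Hence, for $x\in C$,
$$\mathbb E_\xi\|B_\xi x-Bx\|^2\leqslant(T+1)/N.\tag{10}$$
Choose $N$ so that $\sqrt{(T+1)/N}\leqslant\min\{\tau\nu,\varepsilon/4\}$.

Write $\xi=\xi_t$ and $\pi=\nabla\Psi(B_\xi x)$. The coordinate $\pi_w$ vanishes when $\xi$ occurs in $w$, so
$$\nabla\varphi_t(x)=B^\top\pi-\nu\sum_{w\in\mathcal W}\pi_we_{w\xi}-\alpha_tu_i-\frac{\alpha_t}Ke_{R\xi}.$$
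The vector $B^\top\nabla\Psi(Bx)-\alpha_tu_i$ does not depend on $\xi$. Its distance from $\nabla\varphi_t(x)$ is at most $\|B_\xi x-Bx\|/\tau+2\nu$. By (10), $\sigma_t\leqslant3\nu$.

The mean loss is
$$F_t(x)=\mathbb E_\xi\Psi(B_\xi x)-\alpha_t\Big\langle u_i+\frac1{KN}\sum_{\xi=1}^Ne_{R\xi},\,x\Big\rangle.\tag{11}$$
Its first term does not depend on $t$. The vector in the inner product is constant within an episode, and has squared norm at most $2$. This gives the bound on $\delta_t$. In the first episode $R$ is empty, which gives the i.i.d. claim.

**A hidden direction.** Fix a round $t$ in episode $i$. Let $\Xi$ be the set of letters drawn in this episode before round $t$, so that $|\Xi|\leqslant K-1$. Let $\mathcal V$ be the set of nonempty words made of distinct letters from $\Xi$. For $v\in\mathcal V$ we have $Rv\in\mathcal W$ and $\mu_{Rv}=\mu_{|v|}$. Define
$$h=u_i-\sum_{v\in\mathcal V}\lambda_{|v|}e_{Rv},\qquad\lambda_1=K,\qquad\lambda_{j+1}=\mu_j\lambda_j/\nu .$$
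We claim that, for each $s<t$, the vector $h$ is orthogonal to every vector through which $\varphi_s$ depends on $x$.

First consider the linear term in (9). If $s$ lies in episode $i$, the inner product is $1-\lambda_1/K=0$. If $s$ lies in an earlier episode, the term involves a different $u_{i'}$ and a word of length at most $|R|$. Neither occurs in $h$.

Next consider a row $\mu_we_w-\nu e_{w\xi_s}$, where $w\in\mathcal W$ and $\xi_s$ does not occur in $w$. Suppose that $e_w$ or $e_{w\xi_s}$ occurs in $h$, since otherwise there is nothing to prove. Because $R\notin\mathcal W$, we must have $w=Rv$ for some $v\in\mathcal V$. The letter $\xi_s$ then occurs in neither $R$ nor $v$. So $s$ lies in episode $i$, and $v\xi_s\in\mathcal V$. With $j=|v|$, the inner product is $-\mu_j\lambda_j+\nu\lambda_{j+1}=0$. This proves the claim.

Now condition on the letters and on the player's internal randomness. Then $h=Uh_0$ for a fixed nonzero vector $h_0$. Replace $U$ by $U(\mathrm{Id}-2h_0h_0^\top/\|h_0\|^2)$. This preserves Haar measure and changes $h$ to $-h$. By the claim it leaves $\varphi_1,\dots,\varphi_{t-1}$ unchanged, and hence also $x_t$. Therefore
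$$\mathbb E\langle h,x_t\rangle=0.\tag{12}$$

**Proof of (c).** Solving the recursion gives $\lambda_j=K(2K^2)^{2^j-2}/(2K)^{j-1}$, and so
$$K\nu\lambda_j/\mu_j=(2K)^{-j}.$$
The set $\mathcal V$ has at most $K^j$ words of length $j$, and $\mu_{|v|}\langle e_{Rv},x\rangle\leqslant\|(Bx)_+\|$ for each $v\in\mathcal V$. Since $0\leqslant\alpha_t\leqslant K\nu$,
$$\alpha_t\langle u_i-h,x\rangle\leqslant\sum_{j\geqslant1}K^j(2K)^{-j}\,\|(Bx)_+\|=\|(Bx)_+\| .$$
By (10), (11) and the choice of $N$, every $x\in C$ satisfies
$$F_t(x)\geqslant\|(Bx)_+\|-\tau-\frac\varepsilon4-\alpha_t\langle u_i,x\rangle-\frac\nu{\sqrt N}\geqslant-\alpha_t\langle h,x\rangle-\varepsilon .$$
Together with (12), this gives $\mathbb E\varphi_t(x_t)=\mathbb EF_t(x_t)\geqslant-\varepsilon$. ∎

## G Proof of Theorem 3

**Upper bound.** Let $n$ be the least power of two with $n\geqslant2\kappa$. Then $n<4\kappa$ and $T2^{-2^{n/2}}\leqslant V$. Also $1+P\leqslant\sqrt{(1+P)V}$. Theorem 2 gives the claim.

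For the lower bound, put $G=1+\lfloor P\rfloor$ and $\nu=\sqrt{V/(11T)}$. Note that $(1+P)/2\leqslant G\leqslant V$. Let $C$ be the centered ball of radius $1/2$.

**Lower bound for $\kappa\geqslant9$.** Let $K=\lfloor(\kappa-1)/2\rfloor$. Then $K\geqslant4$, $K\geqslant\kappa/3$, and $\nu\leqslant2^{-2^{\kappa-1}}\leqslant2^{-4^K}$. Since $T/G\geqslant T/V=2^{2^\kappa}/4\geqslant K$, the integer $E=\lfloor T/(KG)\rfloor$ is at least $T/(2KG)$.

In round $j$ of each of the first $GE$ episodes, set $\alpha_t=\nu\min\{j-1,K-j\}$. Afterwards set $\alpha_t=0$. The amplitudes vanish at both ends of each episode, and change by at most $\nu$ per round. By Lemma 5(a),
$$\sigma_{1:T}^2+\Sigma_{1:T}^2\leqslant11\nu^2T=V .$$
The amplitudes in each of these episodes sum to $\nu\lfloor(K-1)^2/4\rfloor\geqslant\nu K^2/8$.

Split these episodes into $G$ consecutive groups of size $E$. Throughout a group, let $z_t=(2\sqrt E)^{-1}\sum_iu_i$, where $i$ ranges over the episodes of the group. Keep $z_t$ constant after the last group. Then $z_t\in C$ and $P_T\leqslant G-1\leqslant P$. By Lemma 5(b) and (c), for Haar distributed $U$,
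$$\mathbb E\operatorname{regret}\geqslant\frac{\nu K^2G\sqrt E}{16}-T\varepsilon\geqslant\frac{K^{3/2}}{32}\sqrt{\frac{(1+P)V}{11}}-T\varepsilon .$$
Some fixed $U$ attains at least this value, and for fixed $U$ the reference sequence is deterministic. Since $\varepsilon$ is arbitrary, the claim follows.

**Lower bound for $\kappa<9$.** It suffices to prove $\Omega(\sqrt{(1+P)V})$, which we do for every $\kappa$. Let $u_1,\dots,u_T$ be the standard basis of $\mathbb R^T$ with independent random signs, and let $\varphi_t(x)=-\nu\langle u_t,x\rangle$. Every player has expected loss $0$.

Define $z_t$ as above, now with $G$ groups of $\lfloor T/G\rfloor$ single rounds. The expected regret is at least
$$\frac\nu2\,G\sqrt{\lfloor T/G\rfloor}\geqslant\frac14\sqrt{\frac{(1+P)V}{11}} .$$
Fix signs that attain at least this value. The losses are then deterministic, with $\sigma_{1:T}=0$ and $\Sigma_{1:T}^2\leqslant2\nu^2T\leqslant V$. ∎

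## H Proof of Theorem 4

Let $q_t=Q_{\varphi_t}(x_t)$, computed with $(c_t,\gamma)$. On each parity class of rounds, the centers follow gradient descent, $c_{t+2}=c_t-\gamma g_t\in C$. Combining (1) with the first standard bound of Appendix C gives
$$\operatorname{regret}\leqslant1+\frac{1+2P_T}\gamma+\gamma\sum_{t\geqslant2}q_t .$$

To bound $\mathbb Eq_t$ we may assume differentiability, as in Appendix D. Apply Lemma 2 with the deterministic function $F=F_t$. The center $c_t$ depends only on losses of the same parity as $t$. So $p_j$ is independent of $\varphi_{t-2j+1}$, and
$$\mathbb E\|\nabla\varphi_{t-2j+1}(p_j)-\nabla F_t(p_j)\|^2\leqslant\sigma_{t-2j+1}^2+(2j-1)\sum_{s=t-2j+2}^t\delta_s^2 .$$
The coefficients in Lemma 2 are $2^{1-j}$, and $\sum_{j\geqslant1}2^{1-j}(2j-1)^2=34$. The remainders $4/a_J$ sum over $t$ to at most $16$. Hence
$$\sum_{t\geqslant2}\mathbb EQ_{F_t}(x_t)\leqslant2\sigma_{1:T}^2+34\Sigma_{1:T}^2+16 .$$

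In the decomposition at the end of Appendix D, the middle term now has mean zero. Lemma 6 then gives $\mathbb Eq_t\leqslant\mathbb EQ_{F_t}(x_t)+\sigma_t^2/2$. This proves the stated inequality.

The choice $\gamma=\sqrt{(1+P)/V}$ gives the minimax upper bound. The deterministic losses at the end of Appendix G give the lower bound. ∎

## I Proof of Theorem 5

Rescale so that $\rho=\varrho=1$.

**Upper bound.** Let $n\geqslant2$ be a power of two with $2^{-2^{n/2}}\leqslant\sigma^2$. Run one cascade with parameters (5) on the $n$ samples, from any fixed center, with $\gamma=\sqrt n/(14\sigma)$. There is no drift, so (8) gives $\mathbb EQ_F(v_J)\leqslant96\sigma^2/n$. The approximation argument of Appendix D extends this to nondifferentiable losses. Therefore
$$\mathbb EF(v_J)-\min_CF\leqslant\gamma\,\mathbb EQ_F(v_J)+\frac1{2\gamma}\leqslant\frac{14\sigma}{\sqrt n}.$$
Hence $O(\sigma^2/\varepsilon^2+\log_2\log_2(4/\sigma))$ samples suffice.

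**Lower bound.** For $\varepsilon\leqslant c_0\sigma$, the bound $n=\Omega(\sigma^2/\varepsilon^2)$ is classical (Nemirovski and Yudin, 1983). It holds for the losses $\pm\sigma x$ on $[-1/2,1/2]$ with a slightly biased sign, where one gradient reveals the whole loss. We may take $c_0\leqslant1/4$.

Now suppose that $n\geqslant1$ and $4^{n+1}\leqslant\log_2(3/\sigma)$. Apply Lemma 5 with $T=K=n+1$, $\nu=\sigma/3$, $\alpha_t=K\nu$ and tolerance $\sigma/24$. For each $U$, the losses are i.i.d. with variance at most $\sigma^2$.

Regard the learner's output as $x_{n+1}$, and compare it with $u_1/2$. By Lemma 5(b) and (c), there is a $U$ for which the expected excess risk is at least
$$\frac{K\nu}2-\frac\sigma{24}>\frac\sigma4\geqslant\varepsilon .$$
So a successful learner needs $n>\frac12\log_2\log_2(3/\sigma)-1$. The larger of the two lower bounds has the claimed order. ∎

## J An Example

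Let $T\geqslant3$, and let $C$ be the centered ball of radius $1/2$ in $\mathbb R^T$. Let $\varphi_t(x)$ be the Euclidean norm of $x$ after deleting a uniformly random coordinate $\xi_t$, drawn independently in each round. The losses are i.i.d., so $\Sigma_{1:T}=0$.

For almost every $x$,
$$\Big\|\nabla\varphi_t(x)-\frac x{\|x\|}\Big\|^2=2-2\sqrt{1-\frac{x_{\xi_t}^2}{\|x\|^2}}\leqslant\frac{2x_{\xi_t}^2}{\|x\|^2}.$$
Thus $\sigma_t^2\leqslant2/T$ and $\sigma_{1:T}^2\leqslant2$.

On the other hand, coordinate $\xi_t$ of $\nabla\varphi_t$ is always $0$. The same coordinate of $\nabla F_t(x)$ tends to $1-1/T$ as $x$ approaches a point on the positive $\xi_t$-axis. Hence $\widetilde\sigma_{1:T}^2\geqslant T/4$.
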